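# ANALYSIS OF A LOW STORAGE BLOCK SOLVER WITH NEARLY CONJUGATE GRADIENT WORK FOR PARABOLIC OPTIMAL CONTROL AND SPARSE POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic optimal control problems with $N$ steps of a stable time discretization, bounded control and observation operators, and arbitrarily small regularization. If $\kappa$ is the a priori bound for the condition number of the reduced system, conjugate gradients (CG) need $O(N\sqrt\kappa)$ time steps per digit and store the control at all $N$ times. We show that almost all of this storage can be avoided, provided that the data can be reread and the solution is written out as it is found. For every fixed $\delta>0$ and tolerance $\varepsilon$, our algorithm stores a number of spatial vectors which is polylogarithmic in $N\kappa/\varepsilon$. Its work is $N\sqrt\kappa\,(N\kappa)^\delta$, up to a polylogarithmic factor, and polylogarithmic precision suffices. In the worst case over this class, order $N\sqrt\kappa$ steps are necessary for linear span methods, even with unlimited storage. The algorithm also applies to sparse positive definite systems with known spectral bounds and a given balanced nested dissection. It solves them with nearly the worst-case work of CG and nearly the storage of one separator.

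**Key words.** Parabolic PDE, control problems, checkpointing, multiple shooting, nested dissection, Krylov methods, parareal

**AMS subject classifications.** 49M05, 65F10, 65F50, 65Y20

## 1. Introduction.

Let $(0,T)$ be a time interval and let $H$ be a Hilbert space, for instance $L^2(\Omega)$. We consider the state equation:

$$
y_t+\mathcal A(t)y=\mathcal B(t)u\quad\text{for } 0<t<T,\qquad y(0)=y_o, \tag{1.1}
$$

where $\mathcal A(t)$ is an elliptic operator, which need not be symmetric or smooth in time. Given bounded observation operators $\mathcal C(t)$ and $\mathcal C_f$, targets $d$ and $d_f$, and parameters $r>0$ and $s\ge0$, the optimal control minimizes:

$$
J(u):=\frac12\int_0^T\|\mathcal Cy-d\|^2dt+\frac r2\int_0^T\|u\|^2dt+\frac s2\|\mathcal C_fy(T)-d_f\|^2. \tag{1.2}
$$

Mathew, Sarkis and Schaerer [18] analyzed three block algorithms for the all at once discretization of such a problem. Their iteration bounds grow like $r^{-1/2}$. Two of their algorithms are designed to avoid *double iteration*, that is, an inner solver inside an outer one. All three keep vectors defined at all $N$ time levels, so that a distributed control takes $N$ times the storage of a simulation.

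These two difficulties are linked. Storage can be saved by keeping only the unknowns at a few coarse times, as in multiple shooting [12]. Each product with the resulting Schur complement then requires an inner iteration on every subinterval. To reach polylogarithmic storage this must be repeated over many levels, and the iteration counts of the levels multiply. The loss is largest when $r$ is small.

In this paper, we prove that small storage and nearly the Krylov rate can be had together. Let $\kappa=O(1+T(T+s)/r)$ be the bound (2.4) for the condition number of the reduced system, and let $\lambda$ be of order $\log(N\kappa/\varepsilon)$. For any stable time discretization and any $0<\delta\le1$, we solve the optimality system to relative accuracy $\varepsilon$ with:

$$
\lambda^{O(1/\delta)}\ \text{ stored spatial vectors}\qquad\text{and}\qquad N\sqrt\kappa\,(N\kappa)^\delta\lambda^{O(1/\delta)}\ \text{ time steps}. \tag{1.3}
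$$

As in checkpointing, read-only data and write-only output are not counted as storage. The method uses the time levels only as separators of a sparse matrix, and it therefore gives a general result on positive definite systems. On a square grid with $n$ unknowns, for example, $\sqrt n\,\lambda^{O(1/\delta)}$ stored numbers suffice to come within a factor $(n\kappa)^\delta\lambda^{O(1/\delta)}$ of the work bound for CG.

Checkpointing [10] evaluates one gradient with $O(\log N)$ stored states, but an optimization method built on it still stores its control iterates [22]. Nested checkpointing of the Riccati method [21] stores dense matrices of the size of the state. Low rank methods [6, 23] rely on compressibility of the solution. Preconditioners which are robust in $r$, such as [20], use special control and observation operators and act on complete trajectories. For sparse systems with separators of size $w$, minimal storage elimination [7] keeps order $w^2$ numbers, which is order $n$ on a square grid. Smaller storage is known for multigrid on smooth elliptic problems [3] and for matrices of constant treewidth [2]. Graph reachability can be decided in polynomial time with nearly the storage of a separator [1, 14]. We know of no earlier method which combines such storage with work close to that of CG.

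Several of our ingredients are known. The reduced matrices are those of nested dissection and the multifrontal method [5, 9], although we never form them. The order in which we solve triangular Toeplitz systems comes from fast Volterra solvers and relaxed power series arithmetic [11, 13]. Related binary schedules control nested recursions in [1, 14, 15], and a chain of shifted systems is used in [4]. The new step is to expand all the Schur complements in the regularization parameter and to pass *segments of power series* between the levels. An additional level then multiplies the work by the logarithm of an iteration count, instead of by the count itself.

The paper is arranged as follows. In § 2, we describe the discrete problem, embed its saddle point system in a family with one complex parameter, and prove a lower bound for the work. In § 3, we introduce the reduced systems for a general sparse family. In § 4, we describe the algorithm and estimate its work, storage and error; see Theorem 4.4. In § 5, we obtain (1.3), a time-parallel version for the backward Euler discretization of [18], and the result on positive definite systems.

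Throughout, $c$ denotes an absolute constant which may change from line to line, and $\log$ is the binary logarithm.

## 2. The discretization and a family of saddle point systems.

Let $\tau=T/N$. We consider the discrete state equation:

$$
y_l=\Phi_ly_{l-1}+\tau B_lu_l+f_l\quad\text{for }1\le l\le N,\qquad y_0=0, \tag{2.1}
$$

where the initial value is included in $f_1$, and the cost function:

$$
J^\tau(\mathbf u)=\frac\tau2\sum_{l=1}^N\|C_ly_l-d_l\|^2+\frac{r\tau}2\sum_{l=1}^N\|u_l\|^2+\frac s2\|C_fy_N-d_f\|^2. \tag{2.2}
$$

States, controls and observations belong to real Hilbert spaces, and block vectors carry the $\ell^2$ norm. Our only assumption is that, for some $\beta\ge1$:

$$
\|\Phi_l\Phi_{l-1}\cdots\Phi_i\|\le\beta\quad(i\le l),\qquad \|B_l\|,\ \|C_l\|,\ \|C_f\|\le1. \tag{2.3}
$$

Other bounds on $B_l$, $C_l$ and $C_f$ are absorbed by rescaling $r$ and $s$. If $\mathbf f=0$, then $\|y_l\|^2\le\beta^2T\tau\|\mathbf u\|^2$. Hence the Hessian of $J^\tau$, divided by $r\tau$, has its spectrum in $[1,\kappa]$, where:

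$$
\kappa:=1+\beta^2\,T(T+s)/r. \tag{2.4}
$$

**Remark 1.** Let $M_h$ and $A_h$ be mass and stiffness matrices with $A_h+A_h^T\ge0$. For $1/2\le\theta\le1$, the marching matrix $\Phi=(M_h+\theta\tau A_h)^{-1}(M_h-(1-\theta)\tau A_h)$ is a contraction in the $M_h$ norm. In [18] the tracking error $e$ is piecewise linear in time and is integrated exactly. One step then contributes $\frac\tau4\|e_l+e_{l-1}\|^2+\frac\tau{12}\|e_l-e_{l-1}\|^2$ to the integral. This has the form (2.2) for the doubled state $(y_l,y_{l-1})$, with $\beta=\sqrt2$.

An *operation* is the product of one of the given operators, or of its adjoint, with a vector, the reading of a data vector, or a linear combination of two vectors. *Work* is the number of operations, and *storage* is the largest number of vectors held at one time. We say that the operations have *precision $L$* if $Xv$ is computed with error at most $2^{-L}\|X\|\|v\|$, and $av+a'v'$ with error at most $2^{-L}(\|av\|+\|a'v'\|)$. We bound the precision because storage could otherwise be hidden in long numbers.

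Let $\omega:=\sqrt\kappa$ and $\alpha:=(r(T+s)/T)^{1/2}$. Let $\mathbf E$ be the block lower bidiagonal matrix with diagonal blocks $I$ and subdiagonal blocks $-\Phi_l$. Define block diagonal matrices $\mathbf R$ and $\mathbf Q$, and a vector $\mathbf g$, by:

$$
R_l:=\frac{\alpha\tau}{r\omega}B_lB_l^*,\qquad Q_l:=\frac{\tau C_l^*C_l+s_lC_f^*C_f}{\alpha\omega},\qquad g_l:=-\frac{\tau C_l^*d_l+s_lC_f^*d_f}{\alpha},
$$

where $s_N=s$ and $s_l=0$ for $l<N$. Writing the adjoint state as $\alpha\mathbf p$, the optimality conditions are $u_l=-(\alpha/r)B_l^*p_l$ and:

$$
\mathbf K(\omega)\begin{bmatrix}\mathbf y\\ \mathbf p\end{bmatrix}=\begin{bmatrix}\mathbf f\\ \mathbf g\end{bmatrix},\qquad\text{where}\quad \mathbf K(\zeta):=\begin{bmatrix}\mathbf E&\zeta\mathbf R\\-\zeta\mathbf Q&\mathbf E^*\end{bmatrix}. \tag{2.5}
$$

At $\zeta=0$ the two equations decouple. For complex $\zeta$, define $\chi(\zeta):=\sup_{-1\le a\le1}|1+\mathrm ia\zeta|^{-1}\ge1$. Since $|1+\mathrm ia\zeta|\ge|\zeta|\operatorname{Re}(1/\zeta)$, we have:

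$$
\chi(\zeta)\le\frac{|\zeta|}{\operatorname{Re}\zeta}\quad\text{if }\operatorname{Re}\zeta>0,\qquad \chi(\zeta)\le\frac1{1-|\zeta|}\quad\text{if }|\zeta|<1. \tag{2.6}
$$

**LEMMA 2.1.** *Let (2.3) hold and let $\chi(\zeta)<\infty$. Then the principal submatrix of $\mathbf K(\zeta)$ on any set of consecutive time levels is invertible, and its inverse has norm at most $(\beta N)^2(1+|\zeta|)\chi(\zeta)$.*

*Proof.* Such a submatrix again has the form (2.5), and we use the same notation for it. The blocks of $\mathbf E^{-1}$ have norm at most $\beta$, so that $\|\mathbf K(0)^{-1}\|\le\beta N$. The choice of $\alpha$ and $\omega$ gives $\sum_l\|R_l\|\le1/\beta$ and $\sum_l\|Q_l\|\le1/\beta$. Therefore $Z:=\mathbf Q^{1/2}\mathbf E^{-1}\mathbf R^{1/2}$ satisfies $\|Z\|^2\le\beta^2\sum_{l,i}\|Q_l\|\|R_i\|\le1$. Write $\mathbf K(\zeta)=\mathbf K(0)+\zeta\mathbf U\mathbf W$, where:

$$
\mathbf U=\begin{bmatrix}0&\mathbf R^{1/2}\\-\mathbf Q^{1/2}&0\end{bmatrix},\quad \mathbf W=\begin{bmatrix}\mathbf Q^{1/2}&0\\0&\mathbf R^{1/2}\end{bmatrix},\quad \mathbf Z:=\mathbf W\mathbf K(0)^{-1}\mathbf U=\begin{bmatrix}0&Z\\-Z^*&0\end{bmatrix}.
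$$

The matrix $\mathbf Z$ is skew-adjoint with norm at most one, hence $\|(I+\zeta\mathbf Z)^{-1}\|\le\chi(\zeta)$. The result follows from $\|\mathbf U\|,\|\mathbf W\|\le1$ and the Woodbury identity:

$$
\mathbf K(\zeta)^{-1}=\mathbf K(0)^{-1}-\zeta\,\mathbf K(0)^{-1}\mathbf U(I+\zeta\mathbf Z)^{-1}\mathbf W\mathbf K(0)^{-1}.\qquad\square
$$

Next, we show that $N\sqrt\kappa$ is the right measure of work for the class (2.3). A *linear span method* is one in which every argument of an operator, and every output, lies in the span of the data vectors and of earlier products. Its coefficients and its storage are unrestricted. The proof adapts the classical tridiagonal example [19].

**THEOREM 2.2.** *Let $N$ be a multiple of $3$, let $T=\beta=1$ and $s=0$, and let $0<r\le1$. There is a problem satisfying (2.3), with $\mathbf f=0$ and $\|d_l\|\le1$, for which every linear span method that returns $\tilde{\mathbf u}$ with $\sqrt\tau\,\|\tilde{\mathbf u}-\mathbf u\|\le\varepsilon$ uses at least*

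$$
N\left(\frac{\ln(1/\varepsilon)}{9\sqrt r}-1\right)
$$

*products with the operators $\Phi_l$ and $\Phi_l^*$.*

*Proof. Part 1* (the problem). Let $N=3N'$. All the spaces are $\ell^2\otimes\mathbb R^N$, with orthonormal basis $e_i\otimes o_l$ for $i\ge0$ and $1\le l\le N$. Let $\Phi_l$ map $v\otimes o_{l-1}$ to $v\otimes o_l$ and vanish on the other levels, with $\Phi_1=0$. Let $P_a$ and $P_b$ be the orthogonal projections onto the closed spans of:

$$
a_i=(e_{2i-1}+e_{2i})/\sqrt2\quad(i\ge1)\qquad\text{and}\qquad b_i=(e_{2i}+e_{2i+1})/\sqrt2\quad(i\ge0),
$$

respectively. Take $B_l=P_a\otimes o_lo_l^T$ for $l\le N'$. Take $C_l=P_b\otimes o_lo_l^T$ and $d_l=b_0\otimes o_l$ for $l>2N'$. All other operators and data vanish.

By convexity, the optimal control is $u_l=v\otimes o_l$ for $l\le N'$, where $v=\sum v_ia_i$ minimizes $\|P_bv/3-b_0\|^2+r\|v\|^2$. With $v_0=0$, the normal equations are:

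$$
v_{i-1}+(2+36r)v_i+v_{i+1}=\begin{cases}6,&i=1,\\0,&i>1.\end{cases}
$$

Hence $v_i=6(-1)^{i-1}e^{-\eta i}$, where $\eta>0$ and $2\cosh\eta=2+36r$. In particular $\eta\le6\sqrt r$.

*Part 2* (counting products). Let $\pi_l=\min(N',\max(0,l-N'))$. Assign to $e_i\otimes o_l$ the number $iN'-\pi_l$ if $i$ is odd, and $(i-1)N'+\pi_l$ if $i$ is even. The data involve only basis vectors with number $0$. The operators $B_l$ and $C_l$ couple only basis vectors with equal numbers, while $\Phi_l$ and $\Phi_l^*$ change the number by at most one.

After $W$ products with the latter, no number above $W$ has therefore been reached. Let $i$ be the least integer with $(2i-1)N'>W$, so that $i\le W/(2N')+3/2$. Then $\tilde u_l$ is orthogonal to $a_i\otimes o_l$ for all $l\le N'$, which gives:

$$
\varepsilon\ge|v_i|/\sqrt3\ge e^{-6i\sqrt r}.
$$

Solving for $W$ completes the proof. $\square$

## 3. The reduced systems on separators.

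We now pass to a general setting. Let $V$ be a finite set of indices, each carrying a real Hilbert space, and let:

$$
\mathbf K(\zeta)=\mathbf K_0+\zeta\mathbf K_1+\zeta^2\mathbf K_2
$$

be a block matrix indexed by $V$. We wish to solve $\mathbf K(\omega)\mathbf x=\mathbf b$ for a given $\omega\ge1$. The given operators are now the blocks of the $\mathbf K_i$. They vanish outside a symmetric *pattern* of $\sigma$ pairs of indices, which contains the diagonal.

A *dissection of height $q$ and width $w$* is a binary tree with at most $q$ levels, whose nodes $\nu$ carry nonempty sets $V_\nu$. The root carries $V$. Each $V_\nu$ is the disjoint union of the sets of its children and of a separator with at most $w$ indices, and no pair of the pattern joins the sets of two different children. The pattern and the dissection belong to the read-only data, and looking up indices in them is not counted as work.

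Let $\sigma_\nu$ be the number of pairs of the pattern with at least one index in $V_\nu$. Then $\sum_{\nu'}\sigma_{\nu'}\le\sigma_\nu$, where $\nu'$ runs over the children of $\nu$. Let $\mathbf K^\nu(\zeta)$ be the principal submatrix on $V_\nu$. We assume the following, for some $\gamma\ge2$.

**(A1)** $\|\mathbf K_i\|\le\gamma$ for $i=0,1,2$. If $\chi(\zeta)<\infty$, then every $\mathbf K^\nu(\zeta)$ is invertible and $\|\mathbf K^\nu(\zeta)^{-1}\|\le\gamma(1+|\zeta|)\chi(\zeta)^2$.

**(A2)** For every nonempty $\Gamma\subset V_\nu$, the $(\Gamma,\Gamma)$ block of $\mathbf K^\nu(0)^{-1}$ can be applied with work $O(\sigma_\nu)$ and storage $O(|\Gamma|)$. In precision $L\ge c\log(\gamma\sigma)$, the error is at most $(\gamma\sigma)^c2^{-L}$ times the norm of the input.

Given an integer $\mu\ge1$, let $m=2^\mu$. We retain only the nodes at the levels $0,\mu,2\mu,\dots$. This yields a tree with at most $D=\lceil q/\mu\rceil$ levels and at most $m$ children per node. From now on, nodes and children refer to this shallow tree. Let $\Gamma_\nu$ be $V_\nu$ without the sets of its children, so that $|\Gamma_\nu|\le mw$.

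To treat the right hand side as a boundary value, we add an index $*$ which carries a scalar unknown. Its column in $\mathbf K$ is $-\mathbf b$, its row is zero, and $x_*=1$. Let $\partial_\nu$ consist of $*$ and of the indices outside $V_\nu$ which the pattern joins to $V_\nu$. The latter lie in separators of ancestors in the binary tree, so that $|\partial_\nu|\le qw+1$. For a child $\nu'$ we have $\partial_{\nu'}\subset\Gamma_\nu\cup\partial_\nu$.

Omitting $\zeta$, and omitting $\nu$ from block subscripts, define:

$$
G_\nu:=-\mathbf K_{\partial V}(\mathbf K^\nu)^{-1}\mathbf K_{V\partial},\qquad F_\nu=\begin{bmatrix}S_\nu&F_{\Gamma\partial}\\F_{\partial\Gamma}&F_{\partial\partial}\end{bmatrix}:=\begin{bmatrix}\mathbf K_{\Gamma\Gamma}&\mathbf K_{\Gamma\partial}\\\mathbf K_{\partial\Gamma}&0\end{bmatrix}+\sum_{\nu'}G_{\nu'}, \tag{3.1}
$$

where each $G_{\nu'}$ is extended by zero.

**LEMMA 3.1.** *Let (A1) hold and let $\chi(\zeta)<\infty$. Then $S_\nu$ is invertible, $S_\nu^{-1}$ is the $(\Gamma_\nu,\Gamma_\nu)$ block of $(\mathbf K^\nu)^{-1}$, and:*

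$$
G_\nu=F_{\partial\partial}-F_{\partial\Gamma}S_\nu^{-1}F_{\Gamma\partial}. \tag{3.2}
$$

*The solution of $\mathbf K(\omega)\mathbf x=\mathbf b$ satisfies, at every node:*

$$
\mathbf x_\Gamma=-S_\nu(\omega)^{-1}F_{\Gamma\partial}(\omega)\,\mathbf x_\partial. \tag{3.3}
$$

*Proof.* Take the submatrix of $\mathbf K$ on $V_\nu\cup\partial_\nu$ and replace its $(\partial_\nu,\partial_\nu)$ block by zero. The sets of the children are not coupled to one another, so eliminating them yields $F_\nu$. In particular, $S_\nu$ is a Schur complement of $\mathbf K^\nu$, which proves the first statement. Eliminating $\Gamma_\nu$ as well amounts to eliminating all of $V_\nu$, and this gives (3.2). Eliminating the children from $\mathbf K^\nu\mathbf x_V+\mathbf K_{V\partial}\mathbf x_\partial=0$ gives (3.3). $\square$

**Outer Algorithm.** Traverse the tree depth first, starting from $x_*=1$. At each node, compute $\mathbf x_\Gamma$ by (3.3). Keep it while the children are visited, and write it to the output before discarding it.

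This stores only the values along one branch of the tree. It remains to apply $S_\nu(\omega)^{-1}$ and $F_\nu(\omega)$. An iteration for $S_\nu$ would call an iteration for each $S_{\nu'}$ at every step, by (3.1) and (3.2). The next section avoids this.

## 4. Power series approximation of $S_\nu^{-1}$.

Given $0<\delta\le1$ and $0<\varepsilon\le1/2$, we choose:

$$
\lambda:=q+\log\frac{\gamma\sigma\omega}\varepsilon,\qquad L:=\lceil c_0\lambda^2\rceil,\qquad \mu:=\min\left(\Big\lceil\frac{\log(24L)}\delta\Big\rceil,\lceil\lambda\rceil\right). \tag{4.1}
$$

The absolute constant $c_0\ge1$ is fixed in Lemma 4.3. Let $m=2^\mu$, let $k$ be the power of two with $2mL\le k<4mL$, and let $\Theta:=\gamma\sigma\omega k$. Scaling $\mathbf b$ scales all the vectors computed below, so in the analysis we take $\|\mathbf b\|=1$.

We move from $\zeta=0$ to $\zeta=\omega$ in stages. Let $\zeta_0=0$, $\zeta_1=1/2$ and $\zeta_j=\min(m\zeta_{j-1},\omega)$ for $j\ge2$. The first index $\hat\jmath$ with $\zeta_{\hat\jmath}=\omega$ satisfies $\hat\jmath\le3+(\log\omega)/\mu$. Define:

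$$
\psi_1(z):=z,\qquad \psi_j(z):=\zeta_{j-1}\frac{1+z}{1-z}\quad\text{for }2\le j\le\hat\jmath+1. \tag{4.2}
$$

Then $\psi_j(0)=\zeta_{j-1}$. For $j\le\hat\jmath$ we have $\psi_j(z_j)=\zeta_j$, where $z_1=1/2$ and $z_j=(\zeta_j-\zeta_{j-1})/(\zeta_j+\zeta_{j-1})$ for $j\ge2$. In all cases $0\le z_j\le1-1/m$.

**LEMMA 4.1.** *Let (A1) hold, let $X$ be one of $F_\nu$, $G_\nu$, $S_\nu$ and $S_\nu^{-1}$, and write $X(\psi_j(z))=\sum_{i\ge0}X_iz^i$. Then $\|X_i\|\le\Theta^c$ for $i<k$. For $j\le\hat\jmath$, we also have:*

$$
\Big\|X(\zeta_j)-\sum_{i<k}X_iz_j^i\Big\|\le\Theta^c2^{-L}. \tag{4.3}
$$

*Proof.* The map $\psi_j$ sends the open unit disc into itself if $j=1$, and into the right half plane otherwise. By (2.6), (A1) and Lemma 3.1, $X\circ\psi_j$ is holomorphic in the disc. Let $\rho=1-1/k$. For $|z|\le\rho$ we have $|\psi_j(z)|\le2k\omega$ and $\chi(\psi_j(z))\le2k$. For $j\ge2$, the second bound follows from:

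$$
\frac{|\psi_j(z)|}{\operatorname{Re}\psi_j(z)}=\frac{|1-z^2|}{1-|z|^2}.
$$

Thus (A1), (3.1) and Lemma 3.1 give $\|X(\psi_j(z))\|\le\Theta^c$ for $|z|\le\rho$. Cauchy's estimate yields $\|X_i\|\le\Theta^c\rho^{-i}$, and $\rho^{-i}\le3$ for $i<k$. Since $k\ge2m$, we have $z_j/\rho\le1-1/(2m)$. The tail of the series at $z_j$ is therefore at most $2m\,\Theta^ce^{-k/(2m)}$, and $k/(2m)\ge L$. $\square$

**Inner Algorithm.** A *series of length $n$* is a list of $n$ block vectors, regarded as a polynomial in $z$ modulo $z^n$. The length is always a power of two with $n\le k$. We define four mutually recursive routines.

1. $\mathrm{Multiply}(\nu,j,n)$ multiplies a series on $\Gamma_\nu\cup\partial_\nu$ by $F_\nu(\psi_j(z))$. It applies the first term of $F_\nu$ in (3.1) directly, using the Taylor coefficients of $\psi_j$ and $\psi_j^2$. It then adds the result of $\mathrm{Update}(\nu',j,n)$ for each child $\nu'$ in turn.

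2. $\mathrm{Update}(\nu,j,n)$ multiplies a series $X$ on $\partial_\nu$ by $G_\nu(\psi_j(z))$, following (3.2). It applies $\mathrm{Multiply}(\nu,j,n)$ to $(0,X)$. It applies $\mathrm{Solve}(\nu,j,n)$ to the $\Gamma_\nu$ part of the result, obtaining $Y$. It returns the $\partial_\nu$ part of $\mathrm{Multiply}(\nu,j,n)$ applied to $(-Y,X)$.

3. $\mathrm{Solve}(\nu,j,n)$ solves $S_\nu(\psi_j(z))\,v(z)=h(z)$ modulo $z^n$. For $i=0,\dots,n-1$, it performs two steps:
   - Compute $v_i$ by applying $\mathrm{Invert}(\nu,j-1)$ to the current value of $h_i$.
   - If $i+1<n$, let $a$ be the largest power of two dividing $i+1$. Apply $\mathrm{Multiply}(\nu,j,2a)$ to the series which is $(v_{i+1-a},\dots,v_i,0,\dots,0)$ on $\Gamma_\nu$ and zero on $\partial_\nu$. Subtract the $\Gamma_\nu$ parts of the last $a$ coefficients of the result from $h_{i+1},\dots,h_{i+a}$.

4. $\mathrm{Invert}(\nu,j)$ applies $S_\nu(\zeta_j)^{-1}$ to one block vector $h$. For $j=0$ it uses (A2). For $1\le j\le\hat\jmath$ it applies $\mathrm{Solve}(\nu,j,k)$ to $(h,0,\dots,0)$ and returns $\sum_{i<k}v_iz_j^i$.

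The outer algorithm evaluates (3.3) by $\mathrm{Multiply}(\nu,\hat\jmath+1,1)$ followed by $\mathrm{Solve}(\nu,\hat\jmath+1,1)$. All the arithmetic is real.

We record two facts about Solve. Write $S_\nu(\psi_j(z))=\sum S_iz^i$, so that $S_0=S_\nu(\zeta_{j-1})$. In step $i$, the indices $i+1-a,\dots,i$ and $i+1,\dots,i+a$ are the two halves of a dyadic interval. Any pair $i'<i''$ lies in opposite halves of exactly one dyadic interval. Hence $S_{i''-i'}v_{i'}$ is subtracted from $h_{i''}$ exactly once, and Solve is forward substitution for:

$$
\sum_{i'\le i}S_{i-i'}v_{i'}=h_i\qquad\text{for }0\le i<n. \tag{4.4}
$$

Secondly, for each $a=1,2,4,\dots,n/2$ there are $n/(2a)$ calls to Multiply of length $2a$. Therefore:

$$
\text{the lengths of all calls to Multiply made by }\mathrm{Solve}(\nu,j,n)\text{ add up to }n\log n. \tag{4.5}
$$

A child remembers nothing between calls. By linearity and the Toeplitz structure, it can treat each segment as a new problem which starts from zero, and by (4.5) this costs only a factor $\log n$.

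**LEMMA 4.2.** *Let (A2) hold and let $k'=2+\log k$. The complete algorithm has work at most $cD\sigma(6k)^{\hat\jmath+1}(3k')^D$ and storage at most $c(D+\hat\jmath)\,k\,(m+q)\,w$.*

*Proof. Part 1* (work). Let $U(\ell,j):=c_1(6k)^j(3k')^\ell$, with $c_1$ a large absolute constant. Suppose that the subtree of $\nu$ has at most $\ell$ levels. We show by induction on $\ell+j$ that Multiply, Solve and Update, with arguments $(\nu,j,n)$, each have work at most $U(\ell,j)\,n\sigma_\nu$.

The direct part of Multiply, and the addition of the children's results, take at most $ckn\sigma_\nu$ operations. Since $\sum\sigma_{\nu'}\le\sigma_\nu$, the work of Multiply is at most $(ck+U(\ell-1,j))\,n\sigma_\nu$. The work of $\mathrm{Invert}(\nu,j-1)$ is at most $2k\,U(\ell,j-1)\,\sigma_\nu$, by (A2) if $j=1$ and by induction otherwise.

Update, together with its call to Solve, calls Invert $n$ times. By (4.5), its calls to Multiply have total length at most $k'n$. The work of each of the three routines, divided by $n\sigma_\nu$, is thus at most:

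$$
2k\,U(\ell,j-1)+k'\,U(\ell-1,j)+ckk'\le\Big(\frac13+\frac13+\frac c{18c_1}\Big)U(\ell,j)\le U(\ell,j).
$$

The outer algorithm makes two calls of length one at each node. The numbers $\sigma_\nu$ on one level add up to at most $\sigma$, and the bound follows.

*Part 2* (storage). In a chain of nested calls, at most three calls pass before $j$ decreases or the node is replaced by a child. Hence at most $c(D+\hat\jmath)$ calls are active at one time. Each holds a bounded number of series of length at most $k$, on at most $(m+q)w+1$ indices. The outer algorithm holds at most $Dmw$ further vectors. $\square$

**LEMMA 4.3.** *Let (A1) and (A2) hold, and let all operations have precision $L$. If $c_0$ is large enough, then the computed solution satisfies $\|\tilde{\mathbf x}-\mathbf x\|\le\varepsilon\|\mathbf x\|$.*

*Proof.* We say that a routine has *error $e$* if, for every input, its output differs from the intended value by at most $e$ times the norm of the input. By Lemma 4.1, multiplication modulo $z^n$ by any of the series of $F_\nu$, $G_\nu$, $S_\nu$ or $S_\nu^{-1}$ has norm at most $\Theta^c$.

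*Part 1* (one call). We claim that there is an absolute constant $c_2$ with the following property. If the routines called directly by a routine have error $e$, where $2^{-L}\le e\le\Theta^{-c_2}$, then that routine has error $\Theta^{c_2}e$.

Multiply forms a sum of at most $\Theta^c$ terms. Each is either the result of a child or a block product with a scalar coefficient of size at most $\Theta^c$. Update is a composition of three maps of norm at most $\Theta^c$. Invert adds $k$ terms with weights in $[0,1]$, and commits the truncation error (4.3). The claim follows for these three routines.

For Solve we estimate the residual, so that errors are not amplified once per coefficient. Let $h$ be the input, let $\tilde v$ be the computed series, and let $\tilde h_i$ be the vector passed to Invert in step $i$. The inputs of Multiply are segments of $\tilde v$, and each $h_i$ is modified fewer than $k$ times. Therefore:

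$$
\Big\|\tilde h_i-h_i+\sum_{i'<i}S_{i-i'}\tilde v_{i'}\Big\|\le\Theta^ce\,(\|\tilde v\|+\|h\|),\qquad \|S_0\tilde v_i-\tilde h_i\|\le\Theta^ce\,\|\tilde h_i\|.
$$

The first inequality also gives $\|\tilde h_i\|\le\Theta^c(\|\tilde v\|+\|h\|)$. So the residual of $\tilde v$ in (4.4) is at most $\Theta^ce(\|\tilde v\|+\|h\|)$. The inverse of the system (4.4) is multiplication by the series of $S_\nu^{-1}$. Hence its exact solution $v$ satisfies $\|v\|\le\Theta^c\|h\|$ and:

$$
\|\tilde v-v\|\le\Theta^ce\,(\|\tilde v-v\|+\|v\|+\|h\|).
$$

If $c_2$ is large, then $\Theta^ce\le1/2$ and the first term on the right can be absorbed. This proves the claim.

*Part 2* (all calls). Chains of calls have length at most $c(D+\hat\jmath)$. By Part 1 and (A2), every routine has error $e_*=\Theta^{c(D+\hat\jmath)}2^{-L}$, provided that $e_*\le\Theta^{-c_2}$. Let $e_\ell$ be the norm of the error of the outer algorithm on the separators of the first $\ell$ levels, with $e_0=0$. Since $\|\mathbf x\|\le\Theta^c$, formula (3.3) gives $e_{\ell+1}\le\Theta^c(e_\ell+e_*)$. Using $\|\mathbf x\|\ge1/(3\gamma\omega^2)$, we obtain:

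$$
\|\tilde{\mathbf x}-\mathbf x\|\le\Theta^{c(D+\hat\jmath)}2^{-L}\|\mathbf x\|.
$$

By (4.1), $D+\hat\jmath\le\lambda+3$ and $\log\Theta\le c(\lambda+\log c_0)$, whereas $L\ge c_0\lambda^2$ and $\log(1/\varepsilon)\le\lambda$. A sufficiently large absolute constant $c_0$ therefore yields both the condition on $e_*$ and the required accuracy. $\square$

**THEOREM 4.4.** *Let $\mathbf K(\zeta)$ have a given dissection of height $q$ and width $w$, and let (A1) and (A2) hold. Let $\omega\ge1$, $0<\delta\le1$ and $0<\varepsilon\le1/2$, and define $\lambda$ by (4.1). Then $\mathbf K(\omega)\mathbf x=\mathbf b$ can be solved to relative accuracy $\varepsilon$, in precision $O(\lambda^2)$, with:*

$$
\text{storage}\le w\,\lambda^{c/\delta}\qquad\text{and}\qquad\text{work}\le\sigma\,\omega\,(2^q\omega)^\delta\,\lambda^{c/\delta}.
$$

*Proof.* The accuracy is given by Lemma 4.3. We have $\lambda\ge2$ and $m\le2(24L)^{1/\delta}\le\lambda^{c/\delta}$, so that Lemma 4.2 gives the storage. For the work, note that $6k\le24mL$, and that $3k'\le24L$ because $\mu\le L$. Moreover, $\hat\jmath+1\le4+(\log\omega)/\mu$ and $D\le1+q/\mu$. Since $m^{(\log\omega)/\mu}=\omega$, the work is at most:

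$$
cD\,\sigma\,\omega\,m^4(24L)^5\,(24L)^{(q+\log\omega)/\mu}.
$$

If $\mu\ge\log(24L)/\delta$, then the last factor is at most $(2^q\omega)^\delta$. Otherwise $\mu\ge\lambda\ge q+\log\omega$, and it is at most $24L$. $\square$

**Remark 2.** The two devices play different roles. The segments in Solve prevent the iteration counts from multiplying over the levels of the tree. A single expansion reaching $\zeta=\omega$ would, however, require storing more than $\omega$ coefficients. The stages shorten the series to length $k$, and each stage loses only a factor $O(L)$ in the work.

## 5. Applications.

We first return to the control problem.

**THEOREM 5.1.** *Let (2.3) hold, let $r>0$ and $s\ge0$ be arbitrary, and define $\kappa$ by (2.4). Let $0<\delta\le1$, $0<\varepsilon\le1/2$ and $\lambda=\log(2\beta N\kappa/\varepsilon)$. Then the solution $(\mathbf y,\mathbf p)$ of (2.5) can be computed to relative accuracy $\varepsilon$, in precision $O(\lambda^2)$, with:*

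$$
\text{storage}\le\lambda^{c/\delta}\qquad\text{and}\qquad\text{work}\le N\sqrt\kappa\,(N\kappa)^\delta\,\lambda^{c/\delta}.
$$

*The states, adjoint states and associated controls are written out in increasing order of time. The bounds do not depend on the dimension of the spaces.*

*Proof.* Let $V=\{1,\dots,N\}$, where the index $l$ carries $(y_l,p_l)$. Then $\mathbf K(\zeta)$ is block tridiagonal and $\sigma\le3N$. A product with one block takes a bounded number of the operations of § 2. Repeated splitting at the median gives a dissection with $w=1$ and $2^q\le2N$, whose sets are intervals.

By Lemma 2.1, (A1) holds with $\gamma=2(\beta N)^2$. For (A2), we march forward through $V_\nu$ with the $\Phi_l$ and backward with the $\Phi_l^*$. At the levels of $\Gamma$ we add the input and record the result. The computed sweeps satisfy their bidiagonal systems with a residual of at most $c\beta2^{-L}$ times the sum of the norms of the input and of the sweep. Since $\|\mathbf E^{-1}\|\le\beta N$, the error bound in (A2) follows.

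We may now apply Theorem 4.4, whose parameter $\lambda$ is at most a constant times the present one. To obtain the stated order of output, write each level of $\Gamma_\nu$ after all earlier children and before all later ones. $\square$

**Remark 3.** Taking $\delta=(\log\lambda/\lambda)^{1/2}$, both the storage and the ratio of the work to $N\sqrt\kappa$ are $2^{O(\sqrt{\lambda\log\lambda})}$. If $\beta/\varepsilon$ is bounded by a power of $N\kappa$, then both are $(N\kappa)^{o(1)}$.

In the problem of Theorem 2.2, the quantities $\|(\mathbf y,\mathbf p)\|$ and $\alpha/r$ are bounded by powers of $N\kappa$. The accuracy required there is thus reached with the tolerance $\varepsilon(N\kappa)^{-c}$. Our algorithm is a linear span method. For polynomially small tolerances, its worst-case work is therefore optimal among such methods up to a factor $(N\kappa)^{o(1)}$. This concerns the whole class (2.3), and special operators may allow less work.

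Only the solves at $\zeta=0$ march through long time intervals. In the setting of [18], they can be done by the parareal algorithm [16]. We use the following result [18, Lemma 4.3]; see also [8]. Let $A_h$ be symmetric positive definite and independent of time. Let both propagators be backward Euler, with one coarse step on each of several equal subintervals. Then, in each eigencomponent, $n$ parareal iterations multiply the largest error at the coarse times by a factor of at most $0.3^n$.

**THEOREM 5.2.** *In Remark 1, let $\theta=1$ and let $A_h$ be symmetric positive definite and independent of time. Count a solve with $M_h+\Delta T A_h$, for any $\Delta T>0$, and the transfer of a vector between processors, as one operation each. Let $1\le P\le\sqrt N$. Then, in exact arithmetic, the accuracy of Theorem 5.1 is attained on $P$ processors, each storing at most $\lambda^{c/\delta}$ vectors and writing its own part of the solution, in parallel time:*

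$$
\frac NP\sqrt\kappa\,(N\kappa)^\delta\,\lambda^{c/\delta}.
$$

*Proof.* Call a node *long* if $|V_\nu|\ge N/P$, and give it $P_\nu=\lfloor P|V_\nu|/N\rfloor$ virtual processors. Each level of the tree uses at most $P$ of these. They can therefore be simulated on $P$ processors at the cost of a factor $D$ in time and storage. At a long node, the long children run concurrently on their own processors. The other children, at most $m$ in number, run in turn on one processor of the node.

At a long node, (A2) requires $O(m)$ products with powers $\Phi^i$, where $i\le|V_\nu|$. This also holds for the doubled state and for the adjoint sweep, since $\Phi$ is self-adjoint in the $M_h$ inner product. For each power we use $P_\nu$ subintervals of $\lfloor i/P_\nu\rfloor\le2N/P$ steps. Fewer than $P_\nu$ steps remain, and we take them sequentially.

Starting from a zero guess, $L$ parareal iterations give an error of at most $2^{-L}$ times the norm of the input. Each takes time $O(N/P+P)=O(N/P)$ and a bounded number of vectors per processor. Thus the error bound in (A2) holds, and the parallel time is $O(mLN/P)$.

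The induction in Lemma 4.2 now bounds the parallel time, if $\sigma_\nu$ is replaced by $cmLN/P$ at every long node. Indeed, the long children enter through a maximum, while the numbers $\sigma_{\nu'}$ of the other children add up to $O(mN/P)$. The computation in Theorem 4.4 completes the proof. $\square$

Our last result does not involve a time variable.

**THEOREM 5.3.** *Let $A$ be a real symmetric $n\times n$ matrix with $\sigma$ nonzero entries, whose spectrum lies in a known interval $[1,\kappa]$. Let a dissection of height $q$ and width $w$ be given. Let $0<\delta\le1$, $0<\varepsilon\le1/2$ and $\lambda=q+\log(2n\kappa/\varepsilon)$. Then $Ax=b$ can be solved to relative accuracy $\varepsilon$ by storing at most $w\lambda^{c/\delta}$ numbers of precision $O(\lambda^2)$ and performing at most*

$$
\sigma\sqrt\kappa\,(2^q\kappa)^\delta\,\lambda^{c/\delta}
$$

*arithmetic operations. Here $A$, $b$ and the dissection are read-only, and $x$ is write-only.*

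*Proof.* Let $\omega=\sqrt\kappa$ and $\mathbf K(\zeta)=I+\zeta^2(A-I)/\kappa$, so that $\mathbf K(\omega)=A$. Every principal submatrix of $(A-I)/\kappa$ is symmetric, with eigenvalues $a^2\in[0,1]$. Since:

$$
|1+\zeta^2a^2|=|1+\mathrm ia\zeta|\,|1-\mathrm ia\zeta|\ge\chi(\zeta)^{-2},
$$

(A1) holds with $\gamma=2$. Assumption (A2) holds because $\mathbf K(0)=I$. The result follows from Theorem 4.4. $\square$

**Remark 4.** A matrix of bandwidth $w$ has a dissection of width $w$. A fixed stencil on a cubic grid in dimension $d$ has one of width $O(n^{1-1/d})$, and any planar pattern has one of width $O(\sqrt n)$ [17]. In all three cases $q=O(\log n)$, so that $(2^q\kappa)^\delta$ may be replaced by $(n\kappa)^\delta$ after rescaling $\delta$. No condition is placed on the entries of $A$ other than the spectral bounds.

## 6. Conclusion.

We have described an algorithm for linear-quadratic control problems with stable dynamics which keeps polylogarithmically many spatial vectors, also when the regularization is small. For any fixed $\delta>0$, its work exceeds the bound for the reduced CG method by the factor $(N\kappa)^\delta$ and a polylogarithmic factor. The same construction solves sparse positive definite systems, given a balanced dissection and spectral bounds, with nearly the storage of one separator.

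The results are asymptotic. The powers of $\lambda$ are large, and we report no numerical experiments. The comparison is with the worst-case bound for CG, and the algorithm does not profit from clustered eigenvalues. We do not know whether one fixed power of $\lambda$ in the storage is compatible with work $N\sqrt\kappa\,(N\kappa)^{o(1)}$.

## REFERENCES

[1] T. Asano, D. Kirkpatrick, K. Nakagawa, and O. Watanabe. $\tilde O(\sqrt n)$-space and polynomial-time algorithm for planar directed graph reachability. In *Proc. MFCS*, 2014.

[2] N. Balaji and S. Datta. Bounded treewidth and space-efficient linear algebra. arXiv:1412.2470, 2014.

[3] A. Brandt and B. Diskin. Multigrid solvers on decomposed domains. *Contemp. Math.*, 157:135–155, 1994.

[4] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In *Proc. STOC*, 2017.

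[5] I. S. Duff and J. K. Reid. The multifrontal solution of indefinite sparse symmetric linear equations. *ACM Trans. Math. Software*, 9:302–325, 1983.

[6] L. Einkemmer and J. Mangott. A memory-efficient adjoint state optimization method based on time-reversible dynamical low-rank approximation. arXiv:2608.21545, 2026.

[7] S. C. Eisenstat, M. H. Schultz, and A. H. Sherman. Software for sparse Gaussian elimination with limited core storage. In *Sparse Matrix Proceedings 1978*. SIAM, 1979.

[8] M. J. Gander and S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM J. Sci. Comput.*, 29:556–578, 2007.

[9] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10:345–363, 1973.

[10] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1:35–54, 1992.

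[11] E. Hairer, C. Lubich, and M. Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. *SIAM J. Sci. Statist. Comput.*, 6:532–541, 1985.

[12] M. Heinkenschloss. A time-domain decomposition iterative method for the solution of distributed linear quadratic optimal control problems. *J. Comput. Appl. Math.*, 173:169–198, 2005.

[13] J. van der Hoeven. Relax, but don't be too lazy. *J. Symbolic Comput.*, 34:479–542, 2002.

[14] R. Jain and R. Tewari. Reachability in high treewidth graphs. In *Proc. ISAAC*, 2019.

[15] K. Lehtinen, P. Parys, S. Schewe, and D. Wojtczak. A recursive approach to solving parity games in quasipolynomial time. *Log. Methods Comput. Sci.*, 18(1), 2022.

[16] J. L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps pararéel. *C. R. Acad. Sci. Paris Sér. I Math.*, 332:661–668, 2001.

[17] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36:177–189, 1979.

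[18] T. P. Mathew, M. Sarkis, and C. E. Schaerer. Analysis of block parareal preconditioners for parabolic optimal control problems. *SIAM J. Sci. Comput.*, 32:1180–1200, 2010.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[20] J. W. Pearson, M. Stoll, and A. J. Wathen. Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.*, 33:1126–1152, 2012.

[21] J. Sternberg and A. Griewank. Reduction of storage requirement by checkpointing for time-dependent optimal control problems in ODEs. In *Automatic Differentiation: Applications, Theory, and Implementations*. Springer, 2006.

[22] J. Sternberg and M. Hinze. A memory-reduced implementation of the Newton-CG method in optimal control of nonlinear time-dependent PDEs. *Optim. Methods Softw.*, 25:553–571, 2010.

[23] M. Stoll and T. Breiten. A low-rank in time approach to PDE-constrained optimization. *SIAM J. Sci. Comput.*, 37:B1–B29, 2015.
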